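# The sign and the size of the bias of a nearest neighbor residual variance estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator of $E[(Y-E[Y|X])^2]$ that compares each response with its odd-ranked and its even-ranked nearest neighbors and multiplies the two differences. For i.i.d. data without distance ties, its bias is shown to be an expected sum of squares, and hence never negative. For a covariate density bounded above and below on a Lipschitz domain, we then give a necessary and sufficient condition for efficiency in every dimension. No smoothness of the density or of the regression function is assumed in advance.

*AMS subject classification:* 62G05, 62G20

*Keywords:* Residual variance estimation, Nearest neighbors, Efficiency, Besov spaces, Saturation

## 1. Introduction

Consider an i.i.d. sample $(X_i,Y_i)_{i=1}^M$ in $\mathbb R^d\times\mathbb R$, with regression function $m(x)=E[Y|X=x]$ and residuals $r_i=Y_i-m(X_i)$. The residual variance $V=E[r_1^2]$ is the least mean squared error of any predictor of $Y$, and nearest neighbors allow one to estimate it without fitting $m$ [1,2]. Writing $N[i,j]$ for the index of the $j$th nearest neighbor of $X_i$, we consider the product estimator

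$$\hat V_{M,k}=\frac1M\sum_{i=1}^M\Big(Y_i-\frac1k\sum_{j=1}^kY_{N[i,2j-1]}\Big)\Big(Y_i-\frac1k\sum_{j=1}^kY_{N[i,2j]}\Big).\tag{1}$$

The case $k=1$ goes back to Evans and Jones [3]. The general form is due to Liitiäinen, Corona and Lendasse [4]. Their results give the efficiency property

$$M\,E\Big[\Big(\hat V_{M,k_M}-\frac1M\sum_{i=1}^Mr_i^2\Big)^2\Big]\to0\tag{2}$$

for slowly increasing $k_M$, when $d\le4$, the gradient of $m$ is Hölder continuous and $X$ has a density on a cube. In four dimensions this rests on a symmetry argument that removes the leading term of the bias. They suggest that the rate $M^{-1/2}$ may extend to $d=5$ for regular densities, and leave a full analysis of the cancellation open. The estimator is studied further in the thesis [5]. We recall from it a bias bound of order about $M^{-3/d}$ in the smooth case; we have not checked its precise form, and claim no novelty for that upper bound.

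For related statistics, bias expansions under smooth densities appear in [6,7], and the bias in [7] is negligible for $d\le3$. Estimators based on local polynomials or higher order influence functions reach the rate $M^{-1/2}$ in higher dimensions [8,9], and minimax rates for homoscedastic noise under rough densities are studied in [10,11]. None of these results identifies the distributions at which (1) is efficient, a question of the maxiset type [12].

In this work we first ask whether (1) can underestimate $V$ on average. Its summands are not squares, and its conditional bias given the covariates can be negative. Nevertheless, the alternation of odd and even ranks makes the unconditional bias nonnegative for every $k$. For $k=1$ this is akin to the known nonnegativity of the covariance between values of a function at adjacent order statistics [13,14]. For $k>1$ non-adjacent ranks enter, and a parity argument is needed.

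Positivity makes converse theorems possible. For a density $p$ bounded above and below on a Lipschitz domain, we determine exactly when (2) holds. In dimensions five to seven, $m$ must have Besov smoothness $d/4$ and $\operatorname{div}(p\nabla m)$ must have smoothness $d/4-2$. From dimension eight on, $m$ must be constant. The main analytic step is a converse theorem for averages over balls. Such theorems are known for Lebesgue measure on $\mathbb R^d$ [15,16], whereas here the weight is merely measurable and the domain has a boundary.

## 2. The bias of the product estimator

### 2.1. The setting

Let $\mu$ be the law of $X$, let $B(x,h)$ be the open Euclidean ball, and let $d_{i,j,M}$ be the distance from $X_i$ to its $j$th nearest neighbor in $X_1,\dots,X_M$. We always take $M\ge2k+2$ and assume the following.

**(A1)** The observations are i.i.d., $E[Y^4|X]\le K_Y^4$, and $P(|X_1-X_2|=|X_1-X_3|)=0$.

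In particular $|m|\le K_Y$ and $E[r_1^2|X_1]\le K_Y^2$. For numbers $(z_i)_{i=1}^M$ write

$$z_i'=z_i-\frac1k\sum_{j=1}^kz_{N[i,2j-1]},\qquad z_i''=z_i-\frac1k\sum_{j=1}^kz_{N[i,2j]},$$

and put $m_i=m(X_i)$. Given the covariates, the residuals are independent and centered. The two sets of neighbors are disjoint, so the bias is

$$\beta_{M,k}:=E[\hat V_{M,k}]-V=E[m_1'm_1''].\tag{3}$$

A sequence $(k_M)$ of positive integers is *admissible* if it is nondecreasing and $k_M/M\to0$. The estimator is *efficient* at a distribution if (2) holds for some admissible sequence.

We use one geometric fact [4, Theorem 3.1]. There is a constant $L(d)\ge1$ such that, almost surely, no sample point is among the first $j$ neighbors of more than $jL(d)$ others.

### 2.2. A heuristic description of the bias

The sign of (3) cannot be found by conditioning on the covariates.

**Example 2.1.** Take $X_i=Y_i=i$ for $1\le i\le M$, and $k=1$. Each interior point contributes $-1$ to the sum in (1), and each endpoint contributes $2$. There is no noise, yet $\hat V_{M,1}=(6-M)/M<0$ for $M\ge7$. Small perturbations of the points remove the ties and preserve the sign.

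For i.i.d. data, the relevant object is the local mean

$$A_h(x)=\frac1{\mu(B(x,h))}\int_{B(x,h)}(m(y)-m(x))\,d\mu(y).$$

Given $X_1$ and $d_{1,3,M}=h$, the first two neighbors, listed in random order, are independent draws from $\mu$ conditioned on $B(X_1,h)$. Thus $\beta_{M,1}=E[A_{d_{1,3,M}}(X_1)^2]$. If $m$ and the density $p$ are smooth, then at interior points

$$A_h\approx\frac{h^2}{2(d+2)}\Big(\frac{2\operatorname{div}(p\nabla m)}p-\Delta m\Big).\tag{4}$$

Since $h$ is of order $M^{-1/d}$, this suggests a best possible bias of order $M^{-4/d}$, and slower rates when the terms in (4) are singular. One might expect their singularities to cancel for suitably matched $p$ and $m$. Theorem 2.5 shows that below the best rate they never do. The approximation (4) is not used in the proofs.

### 2.3. The sign of the bias

Remove the last two observations, set $d_{1,0,M-2}=0$, and define shells around $X_1$ and integrals over them by

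$$U_j=B(X_1,d_{1,j,M-2})\setminus B(X_1,d_{1,j-1,M-2}),\qquad J_j=\int_{U_j}(m-m_1)\,d\mu.$$

**Theorem 2.2.** *Under* (A1),

$$\beta_{M,k}=\frac{(M-1)(M-2)}{2k^2}\,E\Big[\Big(\sum_{j=1}^kJ_{2j-1}\Big)^2+\Big(\sum_{j=1}^{k-1}J_{2j}\Big)^2\Big].\tag{5}$$

*Hence $E[\hat V_{M,k}]\ge V$, with equality if and only if $m$ is constant $\mu$-almost everywhere.*

No density is needed, and the proof works in any separable metric space. One consequence is a finite sample upper confidence bound that requires no smoothness.

**Corollary 2.3.** *If* (A1) *holds and $|Y|\le K_Y$, then for $0<\eta<1$,*

$$P\Big(V\le\hat V_{M,k}+18\,kL(d)K_Y^2\sqrt{\log(1/\eta)/M}\Big)\ge1-\eta.$$

### 2.4. Rates of convergence and efficiency

The remaining results use one more assumption, which allows the density to be discontinuous everywhere on its support.

**(A2)** There is a bounded connected open set $\Omega$ with Lipschitz boundary such that $\mu$ has a density $p$ with $0<p_-\le p\le p_+<\infty$ on $\Omega$ and $p=0$ elsewhere.

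We write $\|\cdot\|$ and $\|\cdot\|_\Omega$ for the $L^2$ norms on $\mathbb R^d$ and $\Omega$, and $H^j$ for the $L^2$ Sobolev spaces. Let $G_h$ be convolution with the $N(0,h^2I)$ density $\varphi_h$.

**Definition 2.4.** For $0<s<2$, the class $\mathcal B^s$ consists of the $f\in L^2(\mathbb R^d)$ with $\|\Delta G_hf\|=O(h^{s-2})$ as $h\to0$. For $s<0$, it consists of the tempered distributions $F$ with $\|G_hF\|=O(h^s)$. Replacing $O$ by $o$ defines $\mathcal B_0^s$.

The classes $\mathcal B^s$ are the Besov spaces $B^s_{2,\infty}$. For $0<s<1$ and $f\in L^2$, we have the standard equivalences

$$f\in\mathcal B^s\iff\|\nabla G_hf\|=O(h^{s-1})\iff\|f(\cdot+z)-f\|=O(|z|^s),\tag{6}$$

and likewise with $\mathcal B_0^s$ and $o$.

An *extension* of $m$ is a function $f\in L^2(\mathbb R^d)$ equal to $m$ almost everywhere on $\Omega$. We put

$$\omega_f(h)=h^2\|\Delta G_hf\|+h^2\|G_h\operatorname{div}(p\nabla G_hf)\|.$$

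Divergences are taken as distributions on all of $\mathbb R^d$, so they include the jump of $p$ at $\partial\Omega$.

**Theorem 2.5.** *Assume* (A1) *and* (A2), *and let $0<s<2$. The following are equivalent.*

(i) *$\beta_{M,k_M}=O(M^{-2s/d})$ for some admissible sequence.*

(ii) *$\beta_{M,k}=O(M^{-2s/d})$ for every fixed $k$.*

(iii) *Some extension $f$ of $m$ satisfies $\omega_f(h)=O(h^s)$.*

*For $s<1$, condition* (iii) *holds exactly when $m$ has an extension in $\mathcal B^s$. For $s>1$, it holds exactly when $m$ has an extension in $\mathcal B^s$ and $\operatorname{div}(p\nabla m)\in\mathcal B^{s-2}$.*

*All of this remains true with $o$ and $\mathcal B_0$ in place of $O$ and $\mathcal B$. The implication from* (iii) *to* (ii) *also holds for $s=2$.*

The exponent cannot be pushed beyond $s=2$, for any nonconstant regression function.

**Theorem 2.6.** *Assume* (A1) *and* (A2), *and suppose that $m$ is not almost everywhere constant on $\Omega$. Then $\limsup_M M^{4/d}\beta_{M,k_M}>0$ for every admissible sequence, and $\liminf_M M^{4/d}\beta_{M,k}>0$ for every fixed $k$.*

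Together these theorems decide efficiency in all dimensions.

**Theorem 2.7.** *Under* (A1) *and* (A2), *the estimator is efficient if and only if the following condition holds.*

- *For $d\le3$: $m$ has an extension in $\mathcal B_0^{d/4}$.*
- *For $d=4$: some extension satisfies $\omega_f(h)=o(h)$. This is the case for every $p$ if $m\in H^1(\Omega)$.*
- *For $5\le d\le7$: $m$ has an extension in $\mathcal B_0^{d/4}$, and $\operatorname{div}(p\nabla m)\in\mathcal B_0^{d/4-2}$.*
- *For $d\ge8$: $m$ is almost everywhere constant on $\Omega$.*

Call $m$ *smooth* if it agrees on $\Omega$ with a function in $C^2(\mathbb R^d)$. In five dimensions, the regularity of the covariates sought in [4] turns out to be a quarter of a derivative in $L^2$.

**Corollary 2.8.** *Assume* (A1) *and* (A2).

(a) *Let $d\ge5$ and fix $p$. The estimator is efficient for every smooth $m$ if and only if $d=5$ and $\|p(\cdot+z)-p\|=o(|z|^{1/4})$. Otherwise efficiency fails when $m$ is one of the coordinate functions.*

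(b) *Let $p$ be Lipschitz on $\Omega$, let $m$ be smooth, and fix $k$. If the normal derivative of $m$ vanishes almost everywhere on $\partial\Omega$, then $\beta_{M,k}=O(M^{-4/d})$. Otherwise $\beta_{M,k}$ is $O(M^{-3/d})$ but not $o(M^{-3/d})$. For $d=6,7$, efficiency is therefore equivalent to this Neumann condition.*

**Remark 2.9.** Hölder continuity of $p$ is not enough for the rate $M^{-1/2}$ when $d=5$. On $(0,1)^5$ take

$$p(x)=1+\epsilon\sum_{j\ge1}2^{-j\gamma}\cos(2^j\pi x_1),$$

with $0<\gamma<1/4$ and small $\epsilon>0$. A shift by $z=2^{-j}e_1$ changes the sign of the $j$th term, so orthogonality gives $\|p(\cdot+z)-p\|^2\ge2\epsilon^2|z|^{2\gamma}-C|z|$. By (6), some $\partial_ip$ lies outside $\mathcal B^{-3/4}$. For $m(x)=x_i$, Theorem 2.5 shows that the bias is not $O(M^{-1/2})$ along any admissible sequence.

## 3. Some properties of local means

Below, $c$ and $C$ are positive constants that do not depend on the sample size or on the radii.

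### 3.1. When do two neighbors have ranks of opposite parity?

**Lemma 3.1.** *Formula* (5) *holds under* (A1).

**Proof.** Rank $X_2,\dots,X_M$ by their distance from $X_1$. Call a pair of these points *active* if both ranks are at most $2k$ and have opposite parity. Then $k^2m_1'm_1''$ is the sum of $(m_j-m_1)(m_l-m_1)$ over the unordered active pairs. By (3) and exchangeability,

$$\beta_{M,k}=\frac1{k^2}\binom{M-1}2E\big[(m_{M-1}-m_1)(m_M-m_1)\,I(\{X_{M-1},X_M\}\text{ is active})\big].$$

Condition on $X_1,\dots,X_{M-2}$. Suppose that $i-1$ of the points $X_2,\dots,X_{M-2}$ are closer to $X_1$ than the nearer of $X_{M-1},X_M$, and that $j-1$ are closer than the farther one. The two ranks are then $i$ and $j+1$. Hence the pair is active exactly when $j\le2k-1$ and $i\equiv j\pmod2$.

In other words, either both points lie in $U_1\cup U_3\cup\dots\cup U_{2k-1}$, or both lie in $U_2\cup U_4\cup\dots\cup U_{2k-2}$. The two points are independent with law $\mu$, so integrating over them gives the two squares in (5). □

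By (A1), the function $h\mapsto\mu(B(x,h))$ is continuous for $\mu$-almost every $x$. For $0<u<1$, let $h(x,u)$ be the least radius at which it equals $u$. Define

$$\alpha(u)=\int A_{h(x,u)}(x)^2\,d\mu(x),\qquad\pi_{j,n}(u)=n\binom{n-1}{j-1}u^{j-1}(1-u)^{n-j}.$$

**Lemma 3.2.** *Under* (A1), *with $n=M-1$,*

$$\frac12\int_0^1\alpha\,\pi_{2k+1,n}\,du\le\beta_{M,k}\le8k\sum_{j=3}^{2k+1}\int_0^1\alpha\,\pi_{j,n}\,du.\tag{7}$$

**Proof.** Put $T_j=J_1+\dots+J_j$. Given $X_1$, the mass of $B(X_1,d_{1,j,M-2})$ is the $j$th order statistic of $n-2$ uniform variables, and so has density $\pi_{j,n-2}$. Since $n(n-1)u^2\pi_{j,n-2}=j(j+1)\pi_{j+2,n}$, we get

$$n(n-1)E[T_j^2]=j(j+1)\int_0^1\alpha\,\pi_{j+2,n}\,du.$$

The two sums in (5) add up to $T_{2k-1}$, so their squares add up to at least $T_{2k-1}^2/2$. This gives the lower bound with the factor $1-1/(2k)\ge1/2$.

Each of the two sums is also a combination of $T_1,\dots,T_{2k-1}$ with coefficients in $\{0,\pm1\}$. Its square is therefore at most $2k\sum_jT_j^2$, which gives the upper bound. □

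For large $k$, the lower bound in (7) controls $\alpha$ only on a narrow window. Summing over sample sizes recovers all small values of $u$.

**Lemma 3.3.** *Under* (A1), *for an admissible sequence and all large $n_0$,*

$$\int_0^{1/n_0}\alpha(u)\,\frac{du}u\le4\sum_{n\ge n_0}\frac{\beta_{n+1,k_{n+1}}}n.$$

**Proof.** Put $j_n=2k_{n+1}+1$ and fix $0<u\le1/n_0$. Let $W_n$ count the successes among the first $n$ of a sequence of independent trials with success probability $u$. Then $u\pi_{j,n}(u)/n$ is the probability that trial $n$ is a success and $W_n=j$.

By Markov's inequality, $W_{n_0-1}<j_{n_0-1}$ with probability at least $1/2$. The integer sequence $W_n-j_n$ tends to infinity almost surely. It increases by at most one at each step, and only at a success. On the event above it must therefore reach zero, at a success, for some $n\ge n_0$. Hence

$$\sum_{n\ge n_0}\frac{\pi_{j_n,n}(u)}n\ge\frac1{2u}.$$

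Multiply by $\alpha(u)$, integrate, and apply (7). □

From now on we also assume (A2). A bounded Lipschitz domain satisfies a uniform interior cone condition. Hence there is $0<h_0\le1$ such that

$$ch^{d-1}\le\partial_h\mu(B(x,h))\le Ch^{d-1}\qquad(x\in\Omega,\ \text{a.e. }h\le h_0).\tag{8}$$

The substitution $u=\mu(B(x,\rho))$ then gives, for small $h$,

$$\Theta(h)^2:=\int_{h/2}^h\|A_\rho\|_\Omega^2\,\frac{d\rho}\rho\le C\int_0^{Ch^d}\alpha(u)\,\frac{du}u.\tag{9}$$

For fixed $j$ and large $n$, we have $\pi_{j,n}(u)\le Cne^{-nu/2}$, and $\pi_{j,n}(u)\ge cn$ when $nu$ stays in a compact subset of $(0,\infty)$. The same substitution in (7) yields, for fixed $k$ and large $M$,

$$c\,\Theta(M^{-1/d})^2\le\beta_{M,k}\le C\int_0^{h_0}\|A_h\|_\Omega^2\,Mh^de^{-cMh^d}\,\frac{dh}h+Ce^{-cM}.\tag{10}$$

### 3.2. An inequality at the boundary

The Fourier multiplier of $G_h$ is $e^{-h^2|\xi|^2/2}$. Thus $\|G_hF\|$ is nonincreasing in $h$, and

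$$\|\nabla^jG_hF\|\le Ch^{-j}\|G_{h/2}F\|,\qquad\|G_h\operatorname{div}v\|\le Ch^{-1}\|v\|.\tag{11}$$

Since $\partial_hG_hf=h\Delta G_hf$, we also have, for $f\in L^2$ and $\rho<h$,

$$\|f-G_hf\|\le\int_0^ht\|\Delta G_tf\|\,dt,\qquad\|\nabla(G_hf-G_\rho f)\|\le C\int_\rho^h\|\Delta G_{t/2}f\|\,dt.\tag{12}$$

We use two standard facts about bounded Lipschitz domains. There is a linear extension operator $\mathcal E$ that is bounded from $H^j(\Omega)$ to $H^j(\mathbb R^d)$ for every integer $j\ge0$ [17, Chapter VI]. Moreover, by [18, Theorem 5.2],

$$\lambda^3\|g\|_{H^3(\Omega)}\le C\big(\|g\|_\Omega+\lambda^4\|g\|_{H^4(\Omega)}\big),\qquad0<\lambda\le1.\tag{13}$$

The bias involves local means only at points of $\Omega$, while $\omega_f$ involves norms on $\mathbb R^d$. The next lemma connects the two.

**Lemma 3.4.** *There are constants $R\ge2$ and $C$, depending only on $\Omega$, with the following property. If $v\in L^2(\mathbb R^d;\mathbb R^d)$ vanishes outside $\Omega$ and $F=\operatorname{div}v$, then for $h\le1/R$,*

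$$\sup_{\rho\le h}\rho^2\|G_\rho F\|\le C\sup_{\rho\le Rh}\rho^2\|G_\rho F\|_\Omega.$$

**Proof.** Denote the two suprema by $S$ and $S'$. Both are finite by (11). Fix $\rho\le h$, and set

$$w=(1-\rho^2\Delta)^{-3}F,\qquad[g]=\|(1-\rho^2\Delta)^{3/2}g\|.$$

The pairing $\langle F,g\rangle=-\int_\Omega v\cdot\nabla g$ depends only on the restriction of $g$ to $\Omega$. Therefore

$$[w]^2=\langle F,w\rangle=\langle F,\mathcal E(w|_\Omega)\rangle\le[w]\,[\mathcal E(w|_\Omega)].$$

Comparing Fourier multipliers gives $\|G_\rho F\|\le C[w]$, and hence

$$\|G_\rho F\|\le C\,\mathcal N(w),\qquad\text{where }\mathcal N(g)=\|g\|_\Omega+\rho^3\|g\|_{H^3(\Omega)}.\tag{14}$$

Taking Fourier transforms also shows that

$$w=\frac18\int_0^\infty t^5e^{-t^2/2}\,G_{t\rho}F\,dt.\tag{15}$$

For $t\le R$, the definitions of $S$ and $S'$, monotonicity and (11) give

$$\|G_{t\rho}F\|_\Omega\le(t\rho)^{-2}S',\qquad\|G_{t\rho}F\|_{H^4}\le C(t\rho)^{-4}\rho^{-2}(1+t^{-2})S.$$

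Apply (13) with $\lambda=\eta t\rho$, where $0<\eta\le1$. This yields

$$\rho^2\mathcal N(G_{t\rho}F)\le C(t^{-2}+\eta^{-3}t^{-5})S'+C\eta(t^{-3}+t^{-5})S.$$

For $t>R\ge2$, we have instead $\rho^2\mathcal N(G_{t\rho}F)\le C\rho^2\|G_\rho F\|\le CS$.

Insert these bounds into (14) and (15), and take the supremum over $\rho\le h$:

$$S\le C\eta^{-3}S'+C\Big(\eta+\int_R^\infty t^5e^{-t^2/2}\,dt\Big)S.$$

Here $C$ depends on neither $\eta$ nor $R$. For small $\eta$ and large $R$, the last term is at most $S/2$. □

### 3.3. Local means and smoothness

For $g\in H^2(\mathbb R^d)$, put $q(x,y)=g(x)-g(y)-(x-y)\cdot\nabla g(y)$. Taylor's formula with integral remainder gives

$$\Big(\int|(\nabla_x^iq)(x,x-z)|^2\,dx\Big)^{1/2}\le|z|^{2-i}\|\nabla^2g\|,\qquad i=0,1,2.\tag{16}$$

Recall also that $\|\nabla^2g\|=\|\Delta g\|$.

**Theorem 3.5.** *Assume* (A1) *and* (A2), *and let $0<s<2$. The following are equivalent, as are their versions with $o$.*

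(a) $\|A_h\|_\Omega=O(h^s)$.

(b) $\Theta(h)=O(h^s)$.

(c) *Some extension $f$ of $m$ satisfies $\omega_f(h)=O(h^s)$.*

*The implication from* (c) *to* (a) *also holds for $s=2$.*

**Proof.** Clearly (a) implies (b).

*From* (c) *to* (a). Let $h\le h_0$, $g=G_hf$ and $F=\operatorname{div}(p\nabla g)$. Put $\Phi(z)=\frac12(1-|z|^2)_+$ and $\Phi_h=h^{-d}\Phi(\cdot/h)$. Since $\nabla\Phi(z)=-zI(|z|<1)$,

$$h^{-d}\int_{B(x,h)}(g(y)-g(x))p(y)\,dy=h^2(\Phi_h*F)(x)-h^{-d}\int_{B(x,h)}q(x,y)p(y)\,dy.$$

By (8), (16) and Young's inequality,

$$\|A_h\|_\Omega\le C\big(\|f-g\|+h^2\|\Delta g\|+h^2\|\Phi_h*F\|\big).$$

The distribution $\Delta\Phi$ is a finite measure, so

$$|\hat\Phi(\xi)|\le\frac C{1+|\xi|^2}\le C\int_0^1te^{-t^2|\xi|^2/2}\,dt.$$

Consequently $h^2\|\Phi_h*F\|\le C\int_0^h\rho\|G_\rho F\|\,d\rho$. Writing $g=G_\rho f+(G_hf-G_\rho f)$ and using (11) and (12), we find

$$\rho\|G_\rho F\|\le\frac{\omega_f(\rho)}\rho+C\int_\rho^h\|\Delta G_{t/2}f\|\,dt.$$

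Fubini's theorem and (12) now give

$$\|A_h\|_\Omega\le C\omega_f(h)+C\int_0^h\omega_f(\rho)\,\frac{d\rho}\rho,$$

which proves (a) for $0<s\le2$.

*From* (b) *to* (c). We proceed in four steps. Each step preserves $o$ as well as $O$.

*Step 1: Gaussian averages.* Define

$$P_h=G_hp,\qquad D_hg=G_h(pg)-gP_h,\qquad\delta(h)=\sup_{\rho\le h}\|D_\rho m\|_\Omega.$$

The Gaussian density is a mixture of indicators of balls, so for $x\in\Omega$,

$$D_hm(x)=(2\pi)^{-d/2}h^{-d-2}\int_0^\infty\rho\,e^{-\rho^2/(2h^2)}\mu(B(x,\rho))A_\rho(x)\,d\rho.$$

Splitting into dyadic intervals and applying the Cauchy–Schwarz inequality gives

$$\|D_hm\|_\Omega\le C\sum_{j\in\mathbb Z}2^{j(d+2)}e^{-4^j/8}\,\Theta(2^jh).$$

By (b) and the boundedness of $m$, the function $h^{-s}\Theta(h)$ is bounded on $(0,\infty)$. Hence $\delta(h)=O(h^s)$. The version with $o$ follows by dominated convergence.

*Step 2: the divergence term.* Fix $h\le h_1:=\min\{h_0,1/R\}$ and any $g\in H^2(\mathbb R^d)$. Put

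$$\kappa=\|m-g\|_\Omega+h^2\|g\|_{H^2},\qquad F=\operatorname{div}(p\nabla g).$$

The constants below do not depend on $g$. From $\nabla\varphi_\rho(z)=-\rho^{-2}z\varphi_\rho(z)$ we obtain

$$D_\rho g=\rho^2G_\rho F-Q_\rho,\qquad Q_\rho(x)=\int\varphi_\rho(x-y)q(x,y)p(y)\,dy.\tag{17}$$

We have $\int|\nabla^l\varphi_\rho(z)|\,|z|^{2-i}\,dz=C\rho^{2-i-l}$. The Leibniz rule and (16) therefore give

$$\rho^j\|\nabla^jQ_\rho\|\le C\rho^2\|g\|_{H^2},\qquad j=0,1,2.\tag{18}$$

No derivative falls on $p$ in this computation.

Since $\|D_\rho(m-g)\|_\Omega\le2p_+\|m-g\|_\Omega$, it follows from (17) and (18) that $\rho^2\|G_\rho F\|_\Omega\le\delta(Rh)+C\kappa$ for all $\rho\le Rh$. Lemma 3.4 gives

$$\sup_{\rho\le h}\rho^2\|G_\rho F\|\le C(\kappa+\delta(Rh)).\tag{19}$$

*Step 3: a recursion between scales.* On $\Omega$ we have $P_h\ge c$ and $|\nabla^jP_h|\le Ch^{-j}$. Define $\tilde m=G_h(pm)/P_h$ on $\Omega$. Then $\|m-\tilde m\|_\Omega\le C\delta(h)$, and by (17),

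$$\tilde m=g+\frac Z{P_h},\qquad Z=G_h(p(m-g))+h^2G_hF-Q_h.$$

By (11), (18) and (19), we have $h^j\|\nabla^jZ\|\le C(\kappa+\delta(Rh))$ for $j=0,1,2$. Hence

$$h^2\|\tilde m\|_{H^2(\Omega)}\le C(\kappa+\delta(Rh)).$$

Let $\mathcal K(h)$ be the infimum of $\kappa$ over $g$. Using $\mathcal E\tilde m$ as a competitor at the scale $\epsilon h$, we obtain

$$\mathcal K(\epsilon h)\le C_1\epsilon^2\mathcal K(h)+C_1\delta(Rh),\qquad0<\epsilon<1,$$

where $C_1$ does not depend on $\epsilon$.

We solve this recursion in the manner of Berens and Lorentz [19]. Fix $\epsilon$ with $C_1\epsilon^{2-s}\le1/2$, and put $\psi(h)=h^{-s}\mathcal K(h)$. Then

$$\psi(\epsilon h)\le\tfrac12\psi(h)+Ch^{-s}\delta(Rh).$$

Since $\mathcal K\le\|m\|_\Omega$, the function $\psi$ is bounded on $[\epsilon h_1,h_1]$. By induction it is bounded on $(0,h_1]$. Taking upper limits then gives $\limsup_{h\to0}\psi(h)\le2C\limsup_{h\to0}h^{-s}\delta(Rh)$. Thus $\mathcal K(h)$ is $O(h^s)$, or $o(h^s)$ in the second version.

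*Step 4: the extension.* Let $f=\mathcal Em$. For $g\in H^2$, the function $\tilde g=\mathcal E(g|_\Omega)$ satisfies $\|f-\tilde g\|+h^2\|\tilde g\|_{H^2}\le C\kappa$. Split $f=(f-\tilde g)+\tilde g$, apply (11) and (12), and take the infimum over $g$. This gives

$$\|f-G_hf\|+h^2\|G_hf\|_{H^2}\le C\mathcal K(h).$$

Finally, (19) with $g=G_hf$ yields $\omega_f(h)\le C(\mathcal K(h)+\delta(Rh))$, which proves (c). □

The next result uses the familiar principle that a function with too small a nonlocal energy is constant; compare [20].

**Theorem 3.6.** *Under* (A1) *and* (A2), *if $m$ is not almost everywhere constant on $\Omega$, then $\|A_h\|_\Omega\ge ch^2$ for all small $h$.*

**Proof.** By symmetry,

$$\frac12\iint_{|x-y|<h}(m(x)-m(y))^2\,d\mu(x)\,d\mu(y)=-\int m(x)\mu(B(x,h))A_h(x)\,d\mu(x)\le Ch^d\|A_h\|_\Omega.$$

Since $\Omega$ is connected, there is $\chi\in C_c^\infty(\Omega)$ with $\zeta=\int m\nabla\chi\ne0$. For small $z$,

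$$\int(m(x+z)-m(x))\chi(x)\,dx=-z\cdot\zeta+O(|z|^2).$$

The Cauchy–Schwarz inequality gives

$$\int_{\operatorname{supp}\chi}(m(x+z)-m(x))^2\,dx\ge c(z\cdot\zeta)^2-C|z|^4.$$

Integrating over $|z|<h$ and using $p\ge p_-$ shows that the double integral above is at least $ch^{d+2}$. □

## 4. Conclusion

Splitting the neighbors by the parity of their ranks makes the product estimator conservative at every sample size. Under (A2), the resulting formula determines exactly when the estimator is efficient. For smooth regression functions, the first obstruction is roughness of the density, in dimension five. The boundary becomes an obstruction in dimension six, and any variation of $m$ is one from dimension eight on. These limits belong to the estimator (1), and not to the estimation problem.

Two cases are not settled here. At the endpoint rate $O(M^{-4/d})$ we have a sufficient condition and a matching lower bound, but no characterization. For densities that approach zero or have unbounded support, Theorem 2.2 and Lemmas 3.2 and 3.3 remain valid, but we have not translated them into smoothness conditions.

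## Appendix

### A.1. A variance bound

The following argument adapts the decomposition and the Efron–Stein argument of [4] to a measurable regression function.

**Lemma A.1.** *Under* (A1), *for fixed $k$,*

$$\limsup_{M\to\infty}M\operatorname{Var}\Big(\hat V_{M,k}-\frac1M\sum_{i=1}^Mr_i^2\Big)\le\frac{6(1+L(d))K_Y^4}k.$$

**Proof.** Write $M\hat V_{M,k}-\sum_ir_i^2=S_1+S_2+S_3$, where

$$S_1=\sum_i(r_i'r_i''-r_i^2),\qquad S_2=\sum_i(m_i'r_i''+m_i''r_i'),\qquad S_3=\sum_im_i'm_i''.$$

We have $S_1=\sum_{i<j}a_{ij}r_ir_j$, with coefficients that depend only on the covariates. They satisfy $\sum|a_{ij}|\le3M$ and $|a_{ij}|\le2/k+2kL(d)/k^2$. Conditional orthogonality gives $E[S_1^2]\le6M(1+L(d))K_Y^4/k$. It remains to show that $S_2$ and $S_3$ have variance $o(M)$.

Put $b_i=\max_{l\le2k+1}|m_i-m_{N[i,l]}|$. For any $g\in L^2(\mu)$, exchangeability and the bound on shared neighbors give $E[g(X_{N[1,l]})^2]\le lL(d)E[g(X_1)^2]$. Also $d_{1,2k+1,M}\to0$ almost surely. Approximating $m$ in $L^2(\mu)$ by bounded continuous functions shows that $E[b_1^2]\to0$. Since $b_1$ is bounded, $E[b_1^4]\to0$ as well.

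Let $I_j$ consist of $j$ and of all $i$ that have $X_j$ among their first $2k$ neighbors. Then $|I_j|\le1+2kL(d)$, and each index belongs to $2k+1$ of these sets. The coefficient of $r_j$ in $S_2$ is at most $2\sum_{i\in I_j}b_i$ in absolute value. Hence $E[S_2^2]\le CM\,E[b_1^2]=o(M)$.

Let $S_3^{(j)}$ be $S_3$ computed without the $j$th observation. Then $|S_3-S_3^{(j)}|\le2\sum_{i\in I_j}b_i^2$. The Efron–Stein inequality [21, Theorem 3.1] gives

$$\operatorname{Var}(S_3)\le\sum_jE[(S_3-S_3^{(j)})^2]\le CM\,E[b_1^4]=o(M).\qquad\square$$

### A.2. Proof of Theorem 2.2 and Corollary 2.3

Formula (5) is Lemma 3.1, and its right side vanishes when $m$ is constant. Conversely, if $\beta_{M,k}=0$, then $\alpha=0$ almost everywhere by (7). By bounded convergence, $\alpha(u)\to\operatorname{Var}(m(X))$ as $u\to1$. Hence $m$ is constant $\mu$-almost everywhere.

If $|Y|\le K_Y$, each summand in (1) lies in $[-K_Y^2,4K_Y^2]$. Replacing one observation by an independent copy almost surely affects at most $1+4kL(d)\le5kL(d)$ summands. It therefore changes $\hat V_{M,k}$ by at most $a=25kL(d)K_Y^2/M$. The bounded differences inequality [21, Theorem 6.2], whose proof needs this bound only almost surely, gives

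$$P\big(\hat V_{M,k}<E[\hat V_{M,k}]-t\big)\le e^{-2t^2/(Ma^2)}.$$

The corollary follows because $E[\hat V_{M,k}]\ge V$ and $25/\sqrt2<18$. □

### A.3. Proof of Theorem 2.5

Constant sequences are admissible, so (ii) implies (i). If (i) holds, Lemma 3.3 and (9) give $\Theta(h)=O(h^s)$, and Theorem 3.5 gives (iii). If (iii) holds, Theorem 3.5 gives $\|A_h\|_\Omega=O(h^s)$. Substituting $h=M^{-1/d}t$ in (10) then gives (ii), also for $s=2$. The versions with $o$ follow in the same way, using dominated convergence in (10).

It remains to simplify (iii). The first term of $\omega_f$ is $O(h^s)$ exactly when $f\in\mathcal B^s$, so assume that this holds.

If $s<1$, then by (6) and (11) the second term is at most $Ch\|\nabla G_hf\|=O(h^s)$. It imposes no further condition.

If $s>1$, then (12) shows that $f\in H^1$ and $\|\nabla(f-G_hf)\|=O(h^{s-1})$. Since $p\nabla f=p\nabla m$, it follows from (11) that the second term of $\omega_f$ differs from $h^2\|G_h\operatorname{div}(p\nabla m)\|$ by $O(h^s)$. This gives the stated condition.

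For $f\in\mathcal B_0^s$, each of these estimates holds with $o$. □

### A.4. Proof of Theorem 2.6

Theorem 3.6 gives $\Theta(h)\ge ch^2$ for small $h$. The assertion for fixed $k$ follows from (10). If $\beta_{M,k_M}=o(M^{-4/d})$ along an admissible sequence, then Lemma 3.3 and (9) give $\Theta(h)=o(h^2)$, which is a contradiction. □

### A.5. Proof of Theorem 2.7

By Jensen's inequality, (2) implies $\beta_{M,k_M}=o(M^{-1/2})$.

Conversely, suppose that $\beta_{M,k}=o(M^{-1/2})$ for every fixed $k$. By Lemma A.1, there are strictly increasing integers $M_k\ge(2k+2)^2$ such that the left side of (2), computed with $k$, is at most $7(1+L(d))K_Y^4/k$ for $M\ge M_k$. Setting $k_M=k$ for $M_k\le M<M_{k+1}$ gives an admissible sequence that satisfies (2).

For $d\le7$, the characterization is now Theorem 2.5 with $o$ and $s=d/4$. For $d\ge8$, it follows from Theorems 2.2 and 2.6.

Finally, let $m\in H^1(\Omega)$ and $f=\mathcal Em$. For every fixed $v\in L^2$, dominated convergence on the Fourier side gives $h\|G_h\operatorname{div}v\|\to0$. Hence

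$$\frac{\omega_f(h)}h\le h\|G_h\operatorname{div}\nabla f\|+h\|G_h\operatorname{div}(p\nabla f)\|+C\|\nabla(G_hf-f)\|\to0,$$

which proves the sufficient condition for $d=4$. □

### A.6. Proof of Corollary 2.8

A smooth $m$ has an extension $f\in C_c^2(\mathbb R^d)$, which belongs to $\mathcal B_0^s$ for all $0<s<2$.

(a) Suppose that $d=5$ and $p\in\mathcal B_0^{1/4}$. Since $\nabla f$ is bounded and Lipschitz, (6) gives $p\nabla f\in\mathcal B_0^{1/4}$ componentwise, and then $\operatorname{div}(p\nabla m)\in\mathcal B_0^{-3/4}$. The estimator is therefore efficient.

Conversely, suppose that it is efficient for each $m(x)=x_i$. Then $d\le7$ and $\partial_ip\in\mathcal B_0^{d/4-2}$ for all $i$, so $p\in\mathcal B_0^{d/4-1}$ by (6). For small $z$, at most $C/|z|$ successive shifts by $z$ move $\Omega$ off itself. Hence $\operatorname{vol}(\Omega\setminus(\Omega-z))\ge c|z|$, and

$$\|p(\cdot+z)-p\|^2\ge c\,p_-^2|z|.$$

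This excludes $d=6$ and $d=7$.

(b) By the divergence theorem, $\operatorname{div}(p\nabla m)=F_0-\tau$. Here $F_0\in L^2$, and $\tau$ is the signed measure on $\partial\Omega$ whose surface density is the interior trace of $p$ times the outward normal derivative of $m$.

If $\tau=0$, then (11) and $\|\nabla(G_hf-f)\|=O(h)$ give $\omega_f(h)=O(h^2)$. Hence $\beta_{M,k}=O(M^{-4/d})$.

In general $|\tau|(B(x,\rho))\le C\rho^{d-1}$, so

$$\|G_h\tau\|^2\le\|G_h\tau\|_{L^1}\|G_h\tau\|_{L^\infty}\le C/h.$$

Thus $\tau\in\mathcal B^{-1/2}$. Suppose that $\tau\in\mathcal B_0^{-1/2}$. Splitting $\mathbb R^d$ at distance $th$ from $\partial\Omega$ gives, for fixed $t$ and small $h$,

$$\|G_h\tau\|_{L^1}\le C(th)^{1/2}\|G_h\tau\|+|\tau|(\mathbb R^d)\int_{|z|\ge t}\varphi_1(z)\,dz.$$

Let $h\to0$ and then $t\to\infty$. This shows that $G_h\tau\to0$ in $L^1$, so $\tau=0$.

Theorem 2.5 with $s=3/2$ now gives the claims about the rate $M^{-3/d}$, and Theorem 2.7 gives the claim for $d=6,7$. □

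## References

[1] L. Devroye, D. Schäfer, L. Györfi, H. Walk, The estimation problem of minimum mean squared error, Statistics and Decisions 21 (2003) 15–28.

[2] L. Devroye, L. Györfi, G. Lugosi, H. Walk, A nearest neighbor estimate of the residual variance, Electronic Journal of Statistics 12 (2018) 1752–1778.

[3] D. Evans, A.J. Jones, Non-parametric estimation of residual moments and covariance, Proceedings of the Royal Society A 464 (2008) 2831–2846.

[4] E. Liitiäinen, F. Corona, A. Lendasse, Residual variance estimation using a nearest neighbor statistic, Journal of Multivariate Analysis 101 (2010) 811–823.

[5] E. Liitiäinen, Advances in the Theory of Nearest Neighbor Distributions, doctoral thesis, Aalto University, 2010.

[6] S. Viel, L. Truquet, I. Yamane, Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity, preprint, 2025.

[7] M. Azadkia, L. Chen, F. Han, Bias correction for Chatterjee's graph-based correlation coefficient, arXiv:2508.09040.

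[8] V. Spokoiny, Variance estimation for high-dimensional regression models, Journal of Multivariate Analysis 82 (2002) 111–133.

[9] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[10] P.M. Aronow, P. Lopatto, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

[11] E. Dobriban, R. Mukherjee, J.M. Robins, Z. Wang, Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach, arXiv:2609.08783.

[12] G. Kerkyacharian, D. Picard, Minimax or maxisets?, Bernoulli 8 (2002) 219–253.

[13] Y. Qi, Some results on covariance of function of order statistics, Statistics and Probability Letters 19 (1994) 111–114.

[14] T. Hu, J. Yao, Q. Lu, Nonnegativity of covariances between functions of ordered random variables, Probability in the Engineering and Informational Sciences 21 (2007).

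[15] R. Alabern, J. Mateu, J. Verdera, A new characterization of Sobolev spaces on $\mathbb R^n$, Mathematische Annalen 354 (2012) 589–626.

[16] F. Dai, A. Gogatishvili, D. Yang, W. Yuan, Characterizations of Besov and Triebel–Lizorkin spaces via averages on balls, Journal of Mathematical Analysis and Applications 433 (2016) 1350–1368.

[17] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

[18] R.A. Adams, J.J.F. Fournier, Sobolev Spaces, second ed., Academic Press, 2003.

[19] H. Berens, G.G. Lorentz, Inverse theorems for Bernstein polynomials, Indiana University Mathematics Journal 21 (1972) 693–708.

[20] H. Brezis, How to recognize constant functions. Connections with Sobolev spaces, Russian Mathematical Surveys 57 (2002).

[21] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
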